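\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of a Sufficient Condition for Hessian Condition
Number Reduction in Shrinking Horizon MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Model Predictive Control, Shrinking Horizon, Condition Number
\end{keyword}

\begin{abstract}
A short proof is given of a theorem of van Leeuwen and Kolmanovsky on
linear quadratic shrinking horizon Model Predictive Control (SH-MPC):
for a fixed horizon, a nonzero input matrix and a scalar control weight,
and under their inequality on a leading eigenvector, a smaller terminal
weight gives a strictly smaller Hessian condition number. The proof uses
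two test vectors and one convex combination, and needs neither
derivatives nor simple eigenvalues. The original theorem also asserts
strict orderings of the Hessians and of their spectra. A counterexample
shows that these fail as stated; their non-strict forms are proved, and
the cases of strictness are characterized.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In shrinking horizon Model Predictive Control (SH-MPC), an Optimal
Control Problem (OCP) is solved at every step over the time that remains
until a target set must be reached. When the OCP is solved inexactly by
projected gradient iterations, the iteration bounds of \cite{Leung}
depend on the condition number of its Hessian. Bounds on this number
under scaling of the weights and under preconditioning are available in
\cite{McInerneyScaling,McInerney}.

Van Leeuwen and Kolmanovsky \cite{vLK} improve the conditioning by
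lowering the terminal weight online. Their main result
(\cite{vLK}, Theorem 3) gives a sufficient condition for the condition
number to decrease. Its proof, the only one known to us, follows both
extreme eigenvectors through all intermediate weights, compares them by
a chain of inequalities, and then differentiates the extreme
eigenvalues, which are assumed to be simple.

This paper replaces that argument by a single comparison with the
Hessian at terminal weight zero. Quasiconvexity of the condition number,
a standard fact \cite{Boyd,Marechal}, then gives the same conclusion
without the simplicity assumption and for all nonnegative weights. The
theorem in \cite{vLK} further claims that the Hessian, and each of its
eigenvalues, decreases strictly. These two claims are false in general
(Section \ref{sec:example}), so we prove their non-strict forms and
determine when they are strict.

Notation: For symmetric $W \succ 0$ and a vector $v$, write
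$\|v\|_W^2 = v^TWv$. For a matrix $B$ we keep the convention
$\|B\|_W = \lambda_{\max}(B^TWB)$ of \cite{vLK}. The eigenvalues of a
symmetric matrix are $\lambda_{\max} = \lambda_1 \geq \lambda_2 \geq
\dots \geq \lambda_{\min}$, and $\mathrm{spec}$ is this ordered list.
Such lists are compared entry by entry. Finally,
$\kappa(W) = \lambda_{\max}(W)/\lambda_{\min}(W)$.

\section{Preliminaries and the Condensed Hessian}

Let $A \in \mathbb{R}^{n\times n}$ and $B \in \mathbb{R}^{n\times m}$
be the system matrices, and let $\mathcal{U}$ be the set of admissible
controls. At time $k$, with state $x_k$, horizon length $h \geq 1$ and
terminal weight $\omega$, the OCP of \cite{vLK} is
\begin{subequations}\label{eq:OCP}
\begin{gather}
\min_{v_1,\dots,v_h \in \mathcal{U}} \ \omega\|\xi_h\|_P^2
 + \sum_{l=1}^{h}\big(\|\xi_{l-1}\|_Q^2 + \|v_l\|_R^2\big), \\
\xi_0 = x_k, \quad \xi_l = A\xi_{l-1} + Bv_l, \quad 1 \leq l \leq h.
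\end{gather}
\end{subequations}
We require only the following of the weight matrices.

\begin{assumption}\label{as:weights}
$Q$, $R$ and $P$ are symmetric and positive definite.
\end{assumption}

This covers the setting of \cite{vLK}, where $P \succ 0$ solves the
Riccati equation. For $v = (v_1,\dots,v_h) \in \mathbb{R}^{hm}$ define
matrices $S_l \in \mathbb{R}^{n \times hm}$ by
\begin{equation}\label{eq:S}
S_0 = 0, \quad S_lv = AS_{l-1}v + Bv_l, \quad 1 \leq l \leq h.
\end{equation}
Thus $S_lv$ depends only on $v_1,\dots,v_l$. After the states are
eliminated from (\ref{eq:OCP}), the part of the cost that is quadratic
in $v$ is $v^TH(\omega)v$, with Hessian
\begin{subequations}\label{eq:H}
\begin{gather}
H(\omega) = H^0 + \omega S_h^TPS_h, \label{eq:Ha}\\
H^0 = I_h \otimes R + \sum_{l=1}^{h-1} S_l^TQS_l \succ 0. \label{eq:Hb}
\end{gather}
\end{subequations}
As in \cite{vLK}, two weights are compared at the same horizon length.
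Since $H(\omega)$ does not involve $x_k$ or $\mathcal{U}$, no hypothesis
on either is needed. Each time instant can be treated separately, and we
omit the index $k$.

\section{Adjustment of the Terminal Weight}

\subsection{Condition Number Reduction}

The sufficient condition of \cite{vLK} is the following inequality, in
which $\omega_0' > 0$ is the initial terminal weight and $\overline{v}$
is a unit eigenvector of $H^0$ for its largest eigenvalue.

\begin{assumption}\label{as:main}
$B \neq 0$, $R = \chi I$ with $\chi > 0$, and
\begin{equation}\label{eq:assumption}
\frac{\|B\|_P}{\chi} \leq
\frac{\|S_h\overline{v}\|_P^2}{\|\overline{v}\|_{H(\omega_0')}^2}.
\end{equation}
\end{assumption}

This is Assumption 7 of \cite{vLK} without the requirement that the
extreme eigenvalues be simple, and with $B \neq 0$ made explicit. If
$B = 0$, then $H(\omega) = \chi I$ for every $\omega$ and no reduction
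is possible; simplicity already excludes this case unless $hm = 1$. The
main result can now be given.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:weights} hold, let $0 \leq \omega < \omega'$, and
put $H = H(\omega)$, $H' = H(\omega')$. Then
\begin{equation}\label{eq:order}
H \preceq H', \quad \mathrm{spec}(H) \leq \mathrm{spec}(H').
\end{equation}
If Assumption \ref{as:main} also holds, then
\begin{equation}\label{eq:kappa}
\kappa(H) < \kappa(H').
\end{equation}
\end{theorem}

\begin{pf}
We have $H' - H = (\omega'-\omega)S_h^TPS_h \succeq 0$. This gives
(\ref{eq:order}), because $X \preceq Y$ implies
$\lambda_l(X) \leq \lambda_l(Y)$ for all $l$ (Weyl's monotonicity
theorem, \cite{Horn}, Section 4.3).

For (\ref{eq:kappa}), put $\Lambda = \lambda_{\max}(H^0)$,
$a = \|S_h\overline{v}\|_P^2$ and $b = \|B\|_P > 0$. Then
(\ref{eq:assumption}) reads $b/\chi \leq a/(\Lambda + \omega_0'a)$, so
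$a > 0$ and
\begin{equation}\label{eq:key}
b/\chi < a/\Lambda.
\end{equation}
Let $e$ be a unit vector whose first $h-1$ blocks are zero. Then
$S_le = 0$ for $l < h$ and $S_he = Be_h$, so
$\|e\|_{H'}^2 \leq \chi + \omega'b$. Using (\ref{eq:key}) and
$H^0 \succeq \chi I$,
\begin{equation}\label{eq:endpoint}
\kappa(H') \geq \frac{\|\overline{v}\|_{H'}^2}{\|e\|_{H'}^2}
\geq \frac{\Lambda + \omega'a}{\chi + \omega'b}
> \frac{\Lambda}{\chi} \geq \kappa(H^0).
\end{equation}
Now $H = (1-t)H^0 + tH'$ with $t = \omega/\omega' \in [0,1)$. As the
maximum and minimum of $v^TXv$ over unit vectors, $\lambda_{\max}(X)$
and $\lambda_{\min}(X)$ are convex and concave in $X$, respectively.
With (\ref{eq:endpoint}) in the middle step,
\begin{align}
\lambda_{\max}(H)
&\leq (1-t)\lambda_{\max}(H^0) + t\lambda_{\max}(H') \nonumber\\
&< \kappa(H')\big[(1-t)\lambda_{\min}(H^0)
   + t\lambda_{\min}(H')\big] \nonumber\\
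&\leq \kappa(H')\lambda_{\min}(H), \label{eq:convex}
\end{align}
which is (\ref{eq:kappa}). \qed
\end{pf}

A test vector supported on the last control already appears in the proof
in \cite{vLK}, and (\ref{eq:convex}) is the usual argument for
quasiconvexity of $\kappa$. What shortens the proof is the choice of
$H^0$ as the other endpoint: no eigenvector of $H$ or $H'$ is then
needed.

\begin{remark}
The proof does not use $\omega' \leq \omega_0'$, and it extends to any
$R \succ 0$. Take $\chi = \lambda_{\min}(R)$, let $e_h$ be a
corresponding unit eigenvector of $R$, and put $b = \|Be_h\|_P^2$. Then
(\ref{eq:endpoint}) and (\ref{eq:convex}) hold unchanged whenever
(\ref{eq:key}) does, so (\ref{eq:key}) can replace Assumption
\ref{as:main}.
\end{remark}

\subsection{Strictness of the Orderings}

In (\cite{vLK}, Theorem 3) both relations in (\ref{eq:order}) are stated
as strict, on the grounds that the terminal term in (\ref{eq:Ha}) is
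positive definite. That term, however, has rank at most $n$. If
$B \neq 0$ it is nonzero, so the trace, and hence at least one
eigenvalue, increases strictly with $\omega$. The next result, which is
not needed for Theorem \ref{thm:main}, says when the full strict
relations hold. Part (ii) rests on the classical equality case of Weyl's
inequalities (\cite{Horn}, Section 4.3), whose argument we include.

\begin{proposition}\label{prop:strict}
Let Assumption \ref{as:weights} hold.

(i) For $0 \leq \omega < \omega'$, $H(\omega) \prec H(\omega')$ if and
only if $\ker S_h = \{0\}$. This is impossible when $hm > n$.

(ii) $\mathrm{spec}(H(\omega)) < \mathrm{spec}(H(\omega'))$ for all
$0 < \omega < \omega'$ if and only if no eigenvector of $H^0$ lies in
$\ker S_h$.

(iii) The condition in (ii) is met if $R = \chi I$, $A$ is invertible
and $B$ has full column rank.
\end{proposition}

\begin{pf}
Write $H = H(\omega)$ and $H' = H(\omega')$. Part (i) follows from
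$v^T(H'-H)v = (\omega'-\omega)\|S_hv\|_P^2$, since $S_h$ has $n$ rows
and $hm$ columns.

For (ii), fix an index $l$ and orthonormal eigenbases of $H$ and $H'$.
The eigenvectors of $H$ numbered $1,\dots,l$ and those of $H'$ numbered
$l,\dots,hm$ span two subspaces whose dimensions add up to $hm+1$. These
share a unit vector $v$, and
\begin{equation*}
\lambda_l(H) \leq \|v\|_H^2 \leq \|v\|_{H'}^2 \leq \lambda_l(H').
\end{equation*}
If $\lambda_l(H) = \lambda_l(H')$, equality in the first step gives
$Hv = \lambda_l(H)v$, and equality in the second gives $S_hv = 0$. Hence
$v$ is an eigenvector of $H^0$ in $\ker S_h$. Conversely, such a vector
is an eigenvector of every $H(\omega)$, always with the same eigenvalue.
Among any $hm+1$ positive weights, two place this eigenvalue at the same
position in the spectrum.

For (iii), suppose $H^0v = \lambda v$ and $S_hv = 0$ with $v \neq 0$,
and let $v_j$ be the last nonzero block of $v$. By (\ref{eq:S}),
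$S_lv = A^{l-j}S_jv$ for $l \geq j$. Since $A$ is invertible and
$S_hv = 0$, all these vectors vanish. For $l < j$, the $j$th block row
of $S_l^T$ is zero. By (\ref{eq:Hb}), the $j$th block of
$H^0v = \lambda v$ is therefore $\chi v_j = \lambda v_j$, so
$\lambda = \chi$. Then
\begin{equation*}
\sum_{l=1}^{h-1}\|S_lv\|_Q^2 = v^T(H^0 - \chi I)v = 0,
\end{equation*}
so $S_lv = 0$ for every $l$. Hence $Bv_j = S_jv - AS_{j-1}v = 0$, which
contradicts the rank condition on $B$. \qed
\end{pf}

\section{Numerical Example}\label{sec:example}

We show that both strict orderings can fail even when Assumption 7 of
\cite{vLK} holds in full. Take $n = m = h = 2$, $\omega_0' = 0.1$, and
\begin{gather*}
A = \mathrm{diag}(2,0), \quad B = I, \quad R = 5I, \\
Q = \mathrm{diag}(4,1), \quad P = \mathrm{diag}(20,1).
\end{gather*}
The pair $(A,B)$ is controllable, and $P$ solves the Riccati equation,
since $20 = 4 + 80 - 40^2/25$ in the first coordinate and $P = Q$ in the
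second. The conditions in \cite{vLK} on the controls, the terminal set
and the state do not affect the Hessian. They are met at $k = 0$ by
$\mathcal{U} = [-1,1]^2$, the terminal set $\{x \mid \|x\|_P^2 \leq 1\}$,
on which the Riccati feedback is admissible, and $x_0 = 0$, whose optimal
cost is zero.

Grouping the entries of $v$ by input channel gives
\begin{gather*}
H(\omega) = \mathrm{blkdiag}\big(M(\omega),\ 6,\ 5+\omega\big), \\
M(\omega) = \begin{bmatrix}
9 + 80\omega & 40\omega \\ 40\omega & 5 + 20\omega
\end{bmatrix}.
\end{gather*}
Here $\Lambda = 9$, $a = 80$ and $b = 20$, so (\ref{eq:assumption}) is
the true inequality $4 \leq 80/17$. Let $\mu_- \leq \mu_+$ be the
eigenvalues of $M(\omega)$. For $0 < \omega \leq 0.1$,
\begin{gather*}
\det(M(\omega) - 6I) = -3 - 20\omega < 0, \\
\det(M(\omega) - (5+\omega)I) = \omega(76 - 99\omega) > 0,
\end{gather*}
and therefore $\mu_+ > 6 > \mu_- > 5 + \omega$. All eigenvalues of
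$H(\omega)$ are thus simple, yet $\lambda_2(H(\omega)) = 6$ throughout
this range. Neither $\mathrm{spec}(H) < \mathrm{spec}(H')$ nor
$H \prec H'$ holds for any $0 < \omega < \omega' \leq 0.1$. The condition
number $\mu_+/(5+\omega)$ does increase strictly, as Theorem
\ref{thm:main} requires, from $1.8$ at $\omega = 0$ to
$(12+\sqrt{41})/5.1 \approx 3.61$ at $\omega = 0.1$.

\end{document}
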